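# One Ranking Is Enough: A Short Proof for Joint Advertising and Assortment Optimization Under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Tang studied a seller who displays at most $K$ of $n$ products and divides an advertising budget among them under the multinomial logit model. Their main exact result concerns preference weights that grow linearly with advertising: it is optimal to spend the whole budget on one product, and the joint problem is solvable in polynomial time. We give a short, self-contained proof. One chain of inequalities shows that a single ranking of the products, which ignores advertising, serves every choice of the advertised product. A binary search then finds the right ranking in $O(n^2)$ arithmetic operations and comparisons, without calling an assortment algorithm. This meets every running time bound stated for this case in the original paper, although its sharpest bound rests on a pruning lemma to which we give a counterexample. We also recover the revenue-ordered structure for concave weights when there is no cardinality constraint.

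**Keywords:** assortment optimization · advertising budget · fractional programming

## 1 Introduction

A retailer influences its sales through both the products it shows and the products it promotes. These decisions interact, because promoting one product draws demand away from the others and can change which of them deserve a place on the shelf. Wang, Wang and Tang [13] formalized this interaction as the joint advertising and assortment optimization problem (JAAOP) under the multinomial logit (MNL) model.

Their results are stated as lemmas and algorithms. We take their main theorem to be the exact solution of the cardinality-constrained problem for a logarithmic utility response, that is, for preference weights that are linear in the advertising effort [13, Sect. 5.1]. It has two parts. First, for every nonempty assortment, some optimal strategy gives the entire budget to one of its products. Second, the joint problem can be solved in $O(n^3)$ time, a bound they refine to $O(n^2T)$ for an instance parameter $1\le T\le n$.

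The original proof treats the two decisions in turn. It compares fractions to show that the budget is exhausted. It then cross-multiplies and sums further inequalities to show that one product receives the budget. Finally, it calls an external assortment algorithm for each possible recipient. In this paper, we treat both decisions at once. At a fixed target revenue, concentrating the budget and selecting the assortment become two consecutive upper bounds on the same sum.

### 1.1 Summary of Contributions

- We prove both parts of the theorem, for linear weights and every $K$, with running time $O(n^2)$ (Theorem 1). The proof consists of one chain of inequalities and a binary search. It imports only sorting and linear-time median selection. Sorting alone gives $O(n^2\log n)$.
- We show that the pruning lemma behind the $O(n^2T)$ bound [13, Lemma 6] is false as stated (Example 1). Our proof does not need it, and Theorem 1 implies that bound.
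- For concave weights and no cardinality constraint, the same reformulation recovers the structural results of [13, Sect. 4] (Lemma 1).

We do not address the relaxation for general concave weights under a cardinality constraint, or the pricing and multi-stage extensions of [13].

## 2 Literature Review

Our starting point is [13], which also has a journal version [14]. Our numbering, comparisons and counterexample refer to [13], the version whose full text we consulted. Li et al. [7] study a related model with discrete marketing decisions.

The closest techniques come from assortment optimization without advertising. Revenue-ordered assortments are optimal in the unconstrained case [12], with the optimal revenue as the threshold [11]. For a cardinality constraint, Rusmevichientong, Shen and Shmoys [10] associate a line with each product and follow the highest lines through their crossings. We borrow these lines and their ranking. Xie [15, Sect. 4.1] details such a sweep, including its tie-breaking. Abeliuk et al. [1] observed that the same ranking handles display positions that multiply the preference weights. Our argument is close to theirs in spirit, but here the multiplier depends on the product, and the advertised product need not be among the $K$ highest ranked.

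We also use standard ideas from fractional programming. Clearing the denominator at a target value is the basis of Dinkelbach's method [5]. Locating an optimal ratio among breakpoints by a decision test is the idea of Megiddo [9]. Eppstein and Hirschberg [6] use tests of this kind to find a subset of given size and maximum weighted average in linear time.

The shortest alternative proof we know uses the classical fact that a linear-fractional function with positive denominator attains its maximum over a polytope at a vertex [8] (see also [4, Sect. 3.4]). This settles the single-product property quickly, and our first inequality is that argument in linear form. It still leaves $n$ assortment problems, each with its own lines, to be solved by the sweep of [10] or the geometric algorithm of [6]. The latter also gives $O(n^2)$ overall, after adding $K$ null products and spreading the no-purchase weight over the $K$ chosen items. Our contribution is therefore the proof rather than the running time. It dispenses with both the reduction to $n$ problems and the solver for them, and it never follows a ranking through a crossing.

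## 3 Preliminaries and Problem Formulation

### 3.1 MNL Model

Each product $i\in\mathcal N=\{1,\dots,n\}$ has a revenue $r_i>0$, a preference weight $v_i>0$ and an advertising effectiveness $c_i\ge0$. Spending $x_i\ge 0$ on product $i$ changes its weight to $v_ig(c_ix_i)$. Here $g$ is continuous, concave and nondecreasing, with $g(0)=1$. In the MNL model [2], a consumer chooses among the displayed products and the no-purchase option, which has weight 1, in proportion to their weights. The expected revenue of an assortment $S\subseteq\mathcal N$ is thus

$$R(S,\mathbf x)=\frac{\sum_{i\in S}r_iv_ig(c_ix_i)}{1+\sum_{i\in S}v_ig(c_ix_i)}.\tag{1}$$

### 3.2 Joint Advertising and Assortment Optimization

**Definition 1** ([13]). *Given a budget $B\ge0$ and an integer $1\le K\le n$, let $\mathcal X=\{\mathbf x\ge0:\sum_i x_i\le B\}$. The JAAOP is to maximize $R(S,\mathbf x)$ subject to $|S|\le K$ and $\mathbf x\in\mathcal X$.*

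The maximum exists because $\mathcal X$ is compact and $g$ is continuous. We denote it by $z^*$ and note that $z^*>0$. For a target revenue $z\in\mathbb R$, define the *score* of a product and of a solution by

$$s_i(z)=v_i(r_i-z),\qquad H_z(S,\mathbf x)=\sum_{i\in S}s_i(z)\,g(c_ix_i).$$

Multiplying by the denominator in (1) gives

$$R(S,\mathbf x)\ge z\iff H_z(S,\mathbf x)\ge z,\tag{2}$$

and the same equivalence holds with strict inequalities.

We write $\mathbf e_j$ for the $j$-th unit vector. Running times count arithmetic operations and comparisons. We use the fact that a median element of a list of $m$ numbers can be found in $O(m)$ time [3].

## 4 Unconstrained JAAOP

When $K=n$, the best way to reach a target is to display exactly the products with positive score, namely $\mathcal N_z=\{i:r_i>z\}$. This gives the following lemma, which is not needed in Sect. 5.

**Lemma 1.** *Let $K=n$. Then*

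$$z\le z^*\iff\max_{\mathbf x\in\mathcal X}H_z(\mathcal N_z,\mathbf x)\ge z.\tag{3}$$

*Some optimal solution displays $\mathcal N_{z^*}$ and spends the entire budget on it. Moreover, $\mathcal N_{z^*}$ is contained in every assortment that is optimal without advertising.*

The problem in (3) maximizes a concave function over a simplex. Hence bisection on $[0,\max_i r_i]$ converges to $z^*$, solving one concave program per step.

## 5 Cardinality-Constrained JAAOP

Throughout this section, $K$ is arbitrary and $g(t)=1+at$ for some $a\ge0$.

### 5.1 One Ranking for Linear $g$

Let $L(z)$ list the products of positive score $s_i(z)$ in decreasing order of score. Ties go to the smaller weight $v_i$, and then to the smaller index. This list does not depend on $a$, $B$ or the $c_i$. For each $j\in\mathcal N$, let $S_j(z)$ consist of $j$ and the first $K-1$ entries of $L(z)$ other than $j$, or all such entries if there are fewer. Define

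$$M(z)=\max_{j\in\mathcal N}R(S_j(z),B\mathbf e_j).$$

The next lemma shows that if any solution reaches the target $z$, then one of these $n$ candidates does.

**Lemma 2.** *Let $1\le|S|\le K$, $\mathbf x\in\mathcal X$ and $R(S,\mathbf x)\ge z$. Then some $j\in S$ satisfies both $R(S,B\mathbf e_j)\ge z$ and $R(S_j(z),B\mathbf e_j)\ge z$.*

It therefore suffices to find the list $L(z^*)$. Let $P$ be the list, with repetitions allowed, of the numbers $0,r_1,\dots,r_n$ and

$$z_{ik}=\frac{v_kr_k-v_ir_i}{v_k-v_i}\qquad\text{for all } i,k \text{ with } v_i<v_k.$$

**Lemma 3.** *The list $L(z)$ depends only on which elements of $P$ are at most $z$.*

Algorithm 1 uses binary search to find the largest element of $P$ that is at most $z^*$.

---

**Algorithm 1.** Exact Solution for Linear $g$

**Input:** $\mathbf v,\mathbf r,\mathbf c,a,B,K$
**Output:** an optimal assortment and advertising strategy

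1. Set $Q=P$ and $\ell=0$.
2. While $Q$ is nonempty, take a median element $z$ of $Q$.
   - If $M(z)\ge z$, set $\ell=z$ and keep only the elements of $Q$ greater than $z$.
   - Otherwise, keep only the elements of $Q$ smaller than $z$.
3. Return a pair $(S_j(\ell),B\mathbf e_j)$ attaining $M(\ell)$.

---

**Theorem 1.** *Let $g(t)=1+at$ with $a\ge0$.*

*(a) For every nonempty assortment $S$, the maximum of $R(S,\mathbf x)$ over $\mathcal X$ is attained at $B\mathbf e_j$ for some $j\in S$.*

*(b) For every $K$, Algorithm 1 solves the JAAOP exactly in $O(n^2)$ time.*

Part (a) contains [13, Lemma 5], and it does not assume in advance that the budget is exhausted.

### 5.2 The Pruning Step

Index the products by nonincreasing revenue, and let $T$ be the largest index in the optimal assortment without advertising. Lemma 6 of [13] asserts that some jointly optimal assortment lies in $\{1,\dots,T\}$. Algorithm 2 of [13] accordingly advertises only these products. The following example shows that this can miss the optimum.

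*Example 1.* Let $K=a=B=1$, $\mathbf r=(10,9)$, $\mathbf v=(1,1)$ and $\mathbf c=(1,8)$. Without advertising, the two singletons earn $5$ and $9/2$, so $T=1$. With advertising, $\{1\}$ earns at most $20/3$, whereas $\{2\}$ earns $81/10$ when it receives the budget.

The unpruned $O(n^3)$ algorithm of [13] is unaffected. The $O(n^2T)$ bound for the problem also remains true, by Theorem 1(b) and $T\ge1$.

## 6 Conclusion

When preference weights are linear in advertising, fixing a target revenue resolves both decisions of the JAAOP. The budget goes to one product, and the other positions are filled from a ranking that ignores advertising. This proves the single-product property and gives a test for whether the target can be reached. Binary search with that test completes the proof of the main theorem of [13].

## Appendix

## A Omitted Proofs

**Proof of Lemma 1:** Since $g>0$, the set $\mathcal N_z$ maximizes $H_z(\cdot,\mathbf x)$ for every $\mathbf x$. Hence (3) follows from (2). In particular, $H_{z^*}(\mathcal N_{z^*},\mathbf x)\ge z^*>0$ for some $\mathbf x\in\mathcal X$, so $\mathcal N_{z^*}$ is nonempty. Give one of its products all the budget not already spent on $\mathcal N_{z^*}$. This cannot decrease $H_{z^*}(\mathcal N_{z^*},\mathbf x)$, so the resulting solution is optimal by (2).

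Let $S_0$ be optimal without advertising, with revenue $z_0\le z^*$. If some $i\notin S_0$ had $r_i>z_0$, then $H_{z_0}(S_0\cup\{i\},\mathbf 0)>H_{z_0}(S_0,\mathbf 0)\ge z_0$. By the strict form of (2), this contradicts the optimality of $S_0$. Thus $\mathcal N_{z^*}\subseteq\mathcal N_{z_0}\subseteq S_0$. □

**Proof of Lemma 2:** Write $s_i=s_i(z)$, and choose $j\in S$ maximizing $c_js_j$. Since $z\le R(S,\mathbf x)<\max_{i\in S}r_i$, some score in $S$ is positive, so $c_js_j\ge0$. Starting from (2), we obtain

$$z\;\le\;\sum_{i\in S}s_i+a\sum_{i\in S}c_is_ix_i\;\le\;\sum_{i\in S}s_i+aBc_js_j\;\le\;\sum_{i\in S_j(z)}s_i+aBc_js_j.$$

The last step holds because both sets contain $j$, and $S_j(z)\setminus\{j\}$ has the largest total score among sets of at most $K-1$ other products. The last two expressions are $H_z(S,B\mathbf e_j)$ and $H_z(S_j(z),B\mathbf e_j)$, so (2) gives both claims. □

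**Proof of Lemma 3:** Product $i$ is absent from $L(z)$ exactly when $r_i\le z$. If $i$ and $k$ are present and $v_i<v_k$, then $i$ precedes $k$ exactly when $s_i(z)\ge s_k(z)$, that is, when $z_{ik}\le z$. If $v_i=v_k$, their order does not depend on $z$. □

**Proof of Theorem 1:** For (a), apply Lemma 2 with $K=n$ and $z=R(S,\mathbf x)$. It shows that the best of the strategies $B\mathbf e_j$, $j\in S$, is at least as good as any $\mathbf x\in\mathcal X$.

For (b), the candidates are feasible, so $M(z)\le z^*$ for all $z$. Lemma 2, applied to an optimal solution, gives $M(z)\ge z$ for all $z\le z^*$. Therefore

$$M(z)\ge z\iff z\le z^*,\qquad\text{and}\qquad M(z^*)=z^*.$$

Step 2 is thus a binary search that ends with $\ell=\max\{p\in P:p\le z^*\}$. This set is nonempty because it contains $0$. By Lemma 3, $L(\ell)=L(z^*)$. Hence $M(\ell)=M(z^*)=z^*$, and the output is optimal.

It remains to count operations. The list $Q$ starts with $O(n^2)$ elements and at least halves in each round. So there are $O(\log n)$ rounds, and all medians and deletions together take $O(n^2)$ time. To evaluate $M(z)$, sort the scores and compute $\sum r_iv_i$ and $\sum v_i$ over the first $K$ entries of $L(z)$, or all entries if there are fewer. Each $S_j(z)$ differs from this set by at most one insertion and one deletion, and only $j$ is advertised, so its revenue takes $O(1)$ further operations. All evaluations of $M$ therefore take $O(n\log^2n)$ time, and the total is $O(n^2)$. □
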